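\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cost}{\mathsf{Cost}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Sampling Can Be Slow When Optimization Is Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling can be exponentially cheaper than optimization for $L$-smooth functions $U$ on $\R^d$ that are strongly convex outside a ball of radius $R$. We ask what a sample from $e^{-U}$ costs when optimization is free, in the sense that one oracle call globally minimizes $U+q$ for any convex $q$. When $n=\sqrt{LR^2/d}$ is large, the cost without the oracle is about $n^d$. We show that with the oracle it is $n^{\gamma_d}$, where $\gamma_d=\lfloor (d+1)^2/4\rfloor/(d+1)\approx d/4$. For bounded condition number, our upper and lower bounds match in every dimension, up to logarithms and a factor $C^d$. Linear perturbations give the exponent $d$, and radial ones give $d/2$. If $q$ may have negative curvature $-\lambda$, there is a sharp transition: one call suffices when $\lambda\geq L$, while $e^{\Omega(\eta^2d)}$ calls are needed when $\lambda\leq(1-\eta)L$.
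\end{abstract}

Optimizers are often used to build samplers. One adds a random term to the objective, minimizes the sum, and treats the result as a sample or as a proposal. A random linear term gives exact samples from a Gaussian, and related ideas underlie perturb-and-MAP~\cite{PY}, randomize-then-optimize~\cite{RTO} and A$^*$ sampling~\cite{Astar}. On discrete spaces there is a general justification. After random hashing, polynomially many calls to a decision or optimization oracle suffice for approximate counting and sampling~\cite{Stockmeyer,JVV,Ermon}. Hashing, however, destroys whatever convexity the objective had, and so it hands the optimizer a different kind of problem.

Ma, Chen, Jin, Flammarion and Jordan~\cite{Ma} compared the two tasks on smooth functions that are strongly convex outside a ball. They proved that Langevin algorithms sample in $e^{O(LR^2)}$ times polynomially many steps, whereas optimization to accuracy $\epsilon$ takes $(cLR^2/\epsilon)^{d/2}$ local queries. Later work showed that sampling also becomes exponentially hard on a large enough region: He and Zhang~\cite{HZ} determined its local query complexity under a second moment bound, up to the constant in the exponent. Talwar~\cite{Talwar} constructed objectives that are easy to minimize and NP-hard to sample. This shows that minimizing $U$ itself is not enough, but it does not cover a sampler that can also minimize perturbations of $U$. Reductions between the two tasks are discussed further in~\cite{HB}.

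The class of~\cite{Ma} has a feature that suggests a sharper question. Adding a convex function to $U$ enlarges neither its nonconvex region nor its negative curvature. Suppose that every problem obtained in this way can be solved globally at unit cost. How many of them must be solved to draw one sample?

We find that the answer is about the \emph{fourth root} of the number of local queries needed without the oracle. The sampler that attains this rate minimizes $U$ near random affine subspaces. The matching lower bound holds for adaptive algorithms that receive exact minimizers for arbitrary convex perturbations, including hard constraints. We also determine how much negative curvature a perturbation needs before the exponential dependence on dimension disappears. The closest model that we know is that of Ron and Tsur~\cite{RT}, who estimate the size of a hidden set from emptiness queries on intervals and related families. We know of no earlier bounds for general convex queries.

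\section{Fourth-Root Speedup from Convex Perturbations}

We sample from $p^*\propto e^{-U}$, where $U$ is $L$-smooth and is $m$-strongly convex outside a ball of radius $R$. A \emph{call} specifies a function $q$ from a family $\Q$. It returns a global minimizer of $U+q$, together with the value and derivatives of $U$ there. Ordinary local queries are also allowed, and count as calls. Let $\cost(\Q)$ be the least worst-case expected number of calls needed to sample within total variation distance $1/4$. (Appendix~\ref{app:model} states the model formally.) Put
\[
\kappa=\frac Lm\geq2,\qquad n=\sqrt{\frac{LR^2}{d}},\qquad
\gamma_d=\max_{1\leq k\leq d}\frac{k(d+1-k)}{d+1}=\frac{\lfloor(d+1)^2/4\rfloor}{d+1}.
\]
Thus $\gamma_1,\gamma_2,\gamma_3,\gamma_4=\frac12,\frac23,1,\frac65$, and $d/4\leq\gamma_d\leq(d+1)/4$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

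\begin{theorem}[Upper bound]\label{thm:upper}
Let $n\geq1$ and $e^{-LR^2}\leq\epsilon\leq1/2$. The output of Algorithm~\ref{alg} is within $\epsilon$ of $p^*$ in total variation, and its expected number of calls is at most
\[
C^d(\kappa n)^{\gamma_d}\ln^4(\kappa n/\epsilon).
\]
The algorithm uses only values of $U$ and minimum values of $U+\frac L2\dist(\cdot,K)^2$ for closed convex sets $K$. The minimum values may be reported with arbitrary errors of size at most $d$.
\end{theorem}

Each function being minimized is $2L$-smooth and is $m$-strongly convex outside the original ball. It is therefore an optimization problem of the kind studied in~\cite{Ma}.

\begin{algorithm}[t]
\caption{Sampling from random convex windows (parameters are set in Appendix~\ref{app:upper})}\label{alg}
\begin{algorithmic}
\State Calibrate the window sizes by a doubling search
\State Start with no current point $x$
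\For{$\lceil\log_2(4/\epsilon)\rceil$ rounds}
\State Draw $M$ independent clouds
\State If $x$ exists, draw one more cloud, conditioned to contain $x$
\State If the pooled clouds are nonempty, replace $x$ by a uniform point of the pool
\EndFor
\State Return $x$, or $0$ if $x$ does not exist
\end{algorithmic}
\end{algorithm}

From now on we measure length in units of $\sqrt{d/L}$, so that $L=d$ and $R=n$. Write $\ball(x,r)$ for a closed ball and $\ball=\ball(0,1)$. We tile space by cubes of diameter one, called \emph{cells}. Given a convex set, or \emph{window}, the oracle lets us list the cells of the window on which $U$ is small, at a cost nearly proportional to their number. We use windows with the following properties.

\begin{lemma}\label{lem:window}
For $\bar n\geq1$ and $0<\beta\leq1/2$, there is a random closed convex set $A$ such that, for every $x\in\ball(0,\bar n)$ and every set $S$ of cell centers in $\ball(0,\bar n)$,
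\[
\Prob(x\in A)=\beta,\qquad \Prob(x\in A+\ball)\leq3^d\beta,\qquad
\E\big[\,|S\cap(A+\ball)|\ \big|\ x\in A\big]\leq C^d(1+\beta|S|)\,\bar n^{\gamma_d}.
\]
\end{lemma}

Taking one window for each energy level and thinning the points found in it gives a \emph{cloud}, a random finite set whose intensity is proportional to $p^*$ on a region carrying almost all of the mass. The last bound in the lemma limits how strongly the points of a cloud can clump. Pooling about $n^{\gamma_d}$ clouds removes the effect of the clumps. The resampling step is that of iterated importance resampling~\cite{ALV}.

The exponent has a simple explanation. Suppose that $p^*$ is uniform on $n^s$ cells. A random affine subspace of codimension $s$ meets about one of them. Given that it meets a particular cell, it meets another at distance $r$ with probability about $r^{-s}$. There are at most $\min\{r^d,n^s\}$ cells at that distance, so a clump has expected size at most about $n^{s(1-s/d)}\leq n^{d/4}$. This pair count is familiar from Kaufman's proof of the projection theorem~\cite{Kaufman}. The correction from $d/4$ to $\gamma_d$ arises because codimensions are integers. The full proof is in Appendix~\ref{app:upper}.

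\section{Exponential Dependence on Dimension Despite the Oracle}

Let $\Q_{\rm cvx}$ consist of all proper lower semicontinuous convex functions $q:\R^d\to(-\infty,\infty]$. No use of this family improves the exponent in Theorem~\ref{thm:upper}.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C_0$ such that, for all $d\geq1$, $L\geq2m$ and $n\geq C_0$,
\[
\cost(\Q_{\rm cvx})\geq\frac{n^{\gamma_d}}{C^d\ln n}.
\]
\end{theorem}

The lower bounds in~\cite{Ma,HZ} hide a well that local queries miss. An optimization oracle can find such a well. We therefore hide a \emph{wide} well, of radius $\rho$, among narrow decoy wells that are deeper. There can be $(c\rho)^d$ decoys while the wide well still carries most of the mass. We place them so that any convex set that is likely to meet the wide well also meets a decoy. The oracle then prefers the decoy.

Fix a point $x_0$ with $|x_0|=n/8$, and put $\B=\ball(x_0,n/20)$ and $\B'=\ball(x_0,n/50)$. We first need a finite version of a Danzer set (see~\cite{SW}), with constants that are only exponential in $d$. Throughout this section, $n\geq C_0$.

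\begin{lemma}\label{lem:net}
For each integer $N\geq1$ there is a nonempty set $Y\subset\B$ with $|Y|\leq N$ such that every convex $K\subset\B'$ disjoint from $Y+\ball$ satisfies
\[
\vol\big(K+\tfrac12\ball\big)\leq C^d\,\frac{\ln n}{N}\,\vol(n\ball).
\]
\end{lemma}

The lemma is proved in Appendix~\ref{app:lower}. Steiner's formula transfers it from the scale of the decoys to the scale of the wide well.

\begin{proposition}\label{prop:steiner}
Let $Y$ be as in Lemma~\ref{lem:net}, and let $v$ be uniform in $\ball(x_0,n/100)$. For every convex $K$ disjoint from $Y+\ball$, every $1\leq\rho\leq n/200$ and every integer $1\leq k\leq d$,
\[
\Prob\big(K\cap\ball(v,2\rho)\neq\emptyset\big)\leq C^d\Big(\frac{\rho^{k-1}\ln n}{N}+\Big(\frac\rho n\Big)^k\Big).
\]
\end{proposition}

\begin{proof}
Since $\ball(v,2\rho)\subset\B'$, we may replace $K$ by $K\cap\B'$ and assume that it is nonempty. Steiner's formula~\cite{Schneider} states that $V(t)=\vol(K+t\ball)/\vol(n\ball)$ is a polynomial in $t>0$ with nonnegative coefficients. Bounding the terms of degree below $k$ and the remaining terms separately gives
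\[
V(2\rho)\leq(4\rho)^{k-1}V(1/2)+(2\rho/n)^kV(n).
\]
Here $V(n)\leq2^d$, and Lemma~\ref{lem:net} bounds $V(1/2)$. The probability is at most $100^dV(2\rho)$.
\end{proof}

With $N$ of order $(c\rho)^d$, the two terms balance at $\rho=n^{k/(d+1)}$. The best $k$ then gives $\gamma_d$.

\paragraph{Would Simpler Perturbations Do as Well?}
Let $\Q_{\rm lin}$ consist of the linear functions. Let $\Q_{\rm rad}$ consist of these and of the functions $\psi(|x-z|)$ in $\Q_{\rm cvx}$, with arbitrary center $z$. The second family includes all proximal steps and all ball constraints. Both families are strictly weaker than $\Q_{\rm cvx}$ when $d\geq2$.

\begin{theorem}\label{thm:simple}
For $n\geq C_0$,
\[
\Big(\frac{n}{C\sqrt{\ln n}}\Big)^d\leq\cost(\Q_{\rm lin})\leq(C\kappa n)^d,
\qquad
\frac{n^{d/2}}{C^d}\leq\cost(\Q_{\rm rad})\leq C^d(\kappa n)^{d/2}\ln(\kappa n).
\]
\end{theorem}

Linear tilts therefore leave the exponent for local queries unchanged. Radial perturbations give a square root, by the trade-off between listing a set and guessing its elements that appears for intervals in~\cite{RT}. The second square root comes from windows that are thin in some directions and long in others.

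\section{Convex versus Nonconvex Perturbations}

Hashing suggests that the exponential cost should disappear once perturbations are sufficiently nonconvex. For $\lambda\geq0$, let $\Q_\lambda$ consist of the functions $q$ that are bounded below by an affine function and satisfy $q+\frac\lambda2|\cdot|^2\in\Q_{\rm cvx}$. Thus $\Q_0=\Q_{\rm cvx}$. The change occurs exactly at the smoothness constant of $U$.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $n\geq C_0$.
\begin{enumerate}
\item If $\lambda\geq L$, then $\cost(\Q_\lambda)\leq1$.
\item If $\lambda\leq(1-\eta)L$, where $0<\eta\leq1$ and $d\geq C/\eta^2$, then $\cost(\Q_\lambda)\geq e^{c\eta^2d}$.
\end{enumerate}
\end{theorem}

The first part is the Gumbel-max trick~\cite{PY,Astar}, together with the observation that curvature $-L$ can confine the minimizer to a grid. For the second part we use wells of curvature greater than $\lambda$. Inside such a well the perturbed objective stays strongly convex, so its minimizer is a Lipschitz function of the position of the well. It follows that steepening a well by a factor $1+\sigma$ reduces its mass by a factor of about $e^{-\sigma d/2}$, but reduces a large chance of being reported by much less. Slightly steeper decoys can then mask a well that outweighs all of them. The proof is in Appendix~\ref{app:threshold}.

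\section{Discussion}

For the class of~\cite{Ma}, the exponent of $n$ in the cost of a sample is $d$, $d/2$ or $\gamma_d$, according to whether an optimizer handles linear, radial or general convex perturbations. In particular, no black-box reduction that preserves the convexity of the objective can turn a global optimizer into a polynomial-time sampler. The obstruction is that an optimizer compares wells by their depth, while their mass also depends on their width.

Our bounds count calls, and the single call in Theorem~\ref{thm:threshold} has an exponentially long description. We have not optimized the dependence on $\kappa$. The factors $C^d$ also leave the exact exponential rate undetermined when $n$ is a fixed constant. It would be interesting to find that rate, and to know whether the exponent $\eta^2d$ in Theorem~\ref{thm:threshold} has the right order near the transition.

\appendix

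\section{Assumptions on the Objective and the Oracle}\label{app:model}

As in~\cite{Ma}, we assume the following.
\begin{enumerate}
\item $U$ is twice differentiable and $\nabla U$ is $L$-Lipschitz.
\item $U-\frac m2|\cdot|^2$ agrees outside $\ball(0,R)$ with a convex function on $\R^d$.
\item $\nabla U(0)=0$.
\end{enumerate}
A sampler is a randomized adaptive algorithm that knows $L,m,R,d$ and has unlimited computation between calls. For all families considered, $U+q$ is lower semicontinuous and coercive, so its minimizers form a nonempty compact set. A call returns the lexicographically first minimizer $x$ and the germ of $U$ at $x$. A local query at $x$ is the call whose $q$ is $0$ at $x$ and $\infty$ elsewhere. It is allowed with every family.

All proofs use the units $L=d$ and $R=n$. We write $\omega_d=\vol(\ball)$ and use $d^{-d/2}\leq\omega_d\leq C^dd^{-d/2}$. Cells are closed cubes of side $d^{-1/2}$. By comparing volumes, a ball of radius $r\geq1$ contains at most $(Cr)^d$ cell centers.

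\section{Proofs for the Samplers}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:window}}

Suppose first that $\beta\geq\frac12(2\bar n)^{-d}$. Write $\beta=w(2\bar n)^{-k}$ with $k\in\{1,\dots,d\}$ and $w\in[\frac12,\bar n]$. Let $\ball^j$ be the unit ball of $\R^j$, and put $E=\ball^{k-1}\times[-w,w]$. Let $\Theta$ consist of the first $k$ rows of a uniformly random orthogonal matrix. Independently, let $u$ be uniform in $2\bar n(\ball^{k-1}\times[-1,1])$. Define
\[
A=\{y:\Theta y-u\in E\}.
\]
For $|x|\leq\bar n$, the set $\Theta x-E$ lies in the range of $u$. Hence $\Prob(x\in A\mid\Theta)=\beta$. Conditionally on $x\in A$, the matrix $\Theta$ keeps its law and $u$ is uniform in $\Theta x-E$, so this conditional law can be simulated. If $y\in A+\ball$, then $\Theta y-u\in3E$. This gives the second claim.

If $x\in A$ and $y\in A+\ball$, then $\Theta(y-x)\in4E$. Suppose that $|y-x|\geq r$. Since $E$ is star-shaped, the probability that $\Theta(y-x)\in4E$ is at most the fraction of $r\ball$ whose first $k$ coordinates lie in $4E$. Using $\ball^{k-1}\times\ball^1\times\ball^{d-k}\subset\sqrt3\,\ball$, we bound this fraction by
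\[
C^d\min\{w,r\}\,r^{-k}.
\]
At most $\min\{(Cr)^d,|S|\}$ points $y\in S$ satisfy $r\leq|y-x|<2r$. Since $|S|w=\beta|S|(2\bar n)^k$, their contribution to the conditional expectation is at most
\begin{equation}\label{eq:shell}
C^d(1+\beta|S|)\min\{r^{d+1-k},(\bar n/r)^k\}.
\end{equation}
The two entries of the minimum agree at $r=\bar n^{k/(d+1)}$, where they are at most $\bar n^{\gamma_d}$. Summing over $r=1,2,4,\dots$ gives two geometric series. The points within distance one of $x$ contribute at most $C^d$. This proves the third claim.

For smaller $\beta$, take $k=d$ and $w=\frac12$, and replace $A$ by the empty set with the probability needed to make $\Prob(x\in A)=\beta$. This does not change the conditional law. The bound~\eqref{eq:shell} still holds because $|S|\leq(C\bar n)^d$. \qed

\subsection{Level Sets and Tests}

Put $\Omega=\ball(0,7\kappa n)$ and $\bar n=8\kappa n$. Along any ray from the origin, for $r\geq4\kappa R$,
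\[
\partial_rU\geq-LR+m(r-R)\geq2LR .
\]
Since $d\leq LR^2$, the radial density $r^{d-1}e^{-U}$ has logarithmic derivative at most $-LR$ there. Therefore
\begin{equation}\label{eq:tail}
p^*(\Omega^c)\leq e^{-3LR^2}\leq\epsilon/4 .
\end{equation}
Let $\G$ be the set of cells that meet $\Omega$. Their centers lie in $\ball(0,\bar n)$, and $|\G|\leq(C\bar n)^d$.

A call with $q=0$ provides a number $u_0\in[\min U-3d,\min U-d]$. Define
\[
j(x)=\lceil U(x)-u_0\rceil\geq1,\qquad \Z=d^{d/2}\int e^{u_0-U},\qquad J=\lceil3d+\ln(4|\G|/\epsilon)\rceil .
\]
Smoothness at a global minimizer gives $\Z\geq e^{-3d}$. The part of $\Omega$ where $j(x)>J$ has probability at most $|\G|e^{-J}/\Z\leq\epsilon/4$. Thus $\mathcal X=\{x\in\Omega:j(x)\leq J\}$ has probability at least $1-\epsilon/2$. Let $\mu$ be $p^*$ conditioned on $\mathcal X$.

Let $\hat U(y)=\min_x\{U(x)+\frac d2|x-y|^2\}\leq U(y)$. Let $S_j$ be the set of all cells on which $\min\hat U\leq u_0+j+2d$.

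\begin{lemma}\label{lem:count}
$|S_j|\leq C^de^j\Z$.
\end{lemma}

\begin{proof}
Smoothness gives $U(x+z)+U(x-z)\leq2U(x)+d|z|^2$. By the arithmetic--geometric mean inequality,
\[
e^{-U(x)}\leq(d/\pi)^{d/2}\int e^{-U(z)-d|z-x|^2/2}\,dz .
\]
If $y$ and $y'$ lie in the same cell, then $|z-x|^2+|x-y|^2\geq\frac12|z-y|^2\geq\frac14|z-y'|^2-\frac12$. Hence
\[
e^{-\hat U(y)}\leq e^{d/4}(d/\pi)^{d/2}\int e^{-U(z)-d|z-y'|^2/8}\,dz .
\]
Maximize over $y$ in the cell, integrate over $y'$ in the cell, and sum over cells. We obtain $|S_j|\,d^{-d/2}e^{-u_0-j-2d}\leq e^{d/4}8^{d/2}\int e^{-U}$.
\end{proof}

To \emph{test} a compact convex set $K$ at level $j$, call the oracle with $q=\frac d2\dist(\cdot,K)^2$. The exact minimum value is $\min_K\hat U$. The test passes if the reported value is at most $u_0+j+d$, and the empty set always fails. Whatever the reporting errors, the following hold.
\begin{itemize}
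\item If $U\leq u_0+j$ somewhere on $K$, the test passes.
\item If the test passes, there is a point of $K$ such that every cell containing it belongs to $S_j$.
\end{itemize}

\subsection{Clouds}

Fix $\alpha\in(0,1]$. For $j=1,\dots,J$, draw independent windows $A_j$ from Lemma~\ref{lem:window} with $\beta=\alpha e^{-j}$. For each $j$ and each cell of $\G$ whose center lies in $A_j$, draw an independent uniform point $x$ of the cell. If $x\in\Omega$ and $j(x)=j$, keep it with probability $e^{u_0+j-1-U(x)}$. Otherwise discard it. The kept points form the cloud $\Xi$. Its intensity is $\alpha e^{-1}d^{d/2}e^{u_0-U}$ on $\mathcal X$, which is $\nu\mu$ with
\[
\nu=\E|\Xi|=\alpha\Z\,p^*(\mathcal X)/e .
\]
For $x\in\mathcal X$, define $\Xi^x$ in the same way with two changes. Condition $A_{j(x)}$ to contain the center of the cell of $x$. In that cell and at that level, take the point to be $x$ and keep it. Summing over levels and cells gives, for $F\geq0$,
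\begin{equation}\label{eq:palm}
\E\sum_{x\in\Xi}F(x,\Xi)=\nu\int\E F(x,\Xi^x)\,\mu(dx).
\end{equation}

To draw a cloud cheaply, enclose $\G$ in a dyadic cube of cells and halve one side at a time. This gives a binary tree of boxes, of depth $H\leq Cd\ln(\kappa nd)$, whose leaves are cells. At level $j$, test $D\cap(A_j+\frac12\ball)\cap\Omega$ for each visited box $D$, and visit its children only if the test passes. Draw points only in the passing leaves. A cell that would contribute a point passes along with all of its ancestors, so this does not alter the law of the cloud.

\begin{lemma}\label{lem:cloud}
There is $T=C^d\bar n^{\gamma_d}$ such that, whenever $\nu\leq1$, we have $\E|\Xi^x|\leq T$ for all $x\in\mathcal X$. In that case $\Xi$ costs at most $C^dJH$ expected calls, and $\Xi^x$ costs at most $C^dJHT$. For every $\alpha$, either cloud costs at most $CJH|\G|$ calls.
\end{lemma}

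\begin{proof}
Let $N_j$ count the cells of $S_j\cap\G$ whose centers lie in $A_j+\ball$. Each passing box contains such a cell, so at most $N_j$ boxes pass at each depth. Level $j$ therefore costs at most $1+(2H+1)N_j$ calls and contributes at most $N_j$ points. The last claim follows from $N_j\leq|\G|$.

If $\nu\leq1$, Lemma~\ref{lem:count} gives $\alpha e^{-j}|S_j|\leq C^d$. By Lemma~\ref{lem:window}, $\E N_j\leq C^d$ for an unconditioned window and $\E N_j\leq C^d\bar n^{\gamma_d}$ for a conditioned one. The unconditioned levels of $\Xi^x$ together contribute at most $\nu$ points on average. The remaining claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Calibration.} Put $\nu_0=e^{-3d}/4$ and $I=\lceil\log_2(|\G|/\nu_0)\rceil$. At $\alpha=2^{-I}$ we have $\nu\leq\alpha|\G|\leq\nu_0$. At $\alpha=1$ we have $\nu\geq\nu_0$. Whenever $\nu\leq1$, \eqref{eq:palm} gives $\E|\Xi|^2\leq T$. By Chebyshev's inequality, the mean size of $\lceil64T/\nu_0^2\rceil$ independent clouds is then within $\nu_0/4$ of $\nu$ with probability at least $3/4$. We estimate $\nu$ by the median of $\lceil C\ln(I|\G|/\epsilon)\rceil$ such means.

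Try $\alpha=2^{-I},2^{-I+1},\dots,1$, and stop at the first estimate that is at least $3\nu_0/4$, or at $\alpha=1$. Except with probability $\epsilon/(4|\G|)$, every estimate made while $\nu\leq2\nu_0$ is within $\nu_0/4$ of $\nu$. In that case the search stops with $\nu_0/2\leq\nu\leq2\nu_0$.

\emph{Mixing.} Assume that calibration succeeded, and take $M=\lceil4T/\nu_0\rceil$. Let $P$ be the transition kernel of one round. Let $\Xi_0,\dots,\Xi_M$ be independent clouds, and write $\Xi_i(f)=\sum_{y\in\Xi_i}f(y)$. By~\eqref{eq:palm} and exchangeability, with $0/0=0$,
\[
\mu(Pf)=\frac1\nu\,\E\Big[|\Xi_0|\,\frac{\sum_i\Xi_i(f)}{\sum_i|\Xi_i|}\Big]
=\frac{\E\sum_i\Xi_i(f)}{(M+1)\nu}=\mu(f).
\]
Thus $\mu$ is invariant. Now count only selections from the $M$ fresh clouds. By~\eqref{eq:palm} and Jensen's inequality,
\[
P(x,dy)\geq M\nu\,\E\Big[\frac1{|\Xi^x|+|\Xi^y|+\sum_{i=2}^M|\Xi_i|}\Big]\mu(dy)
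\geq\frac{M\nu}{2T+M\nu}\,\mu(dy)\geq\frac12\,\mu(dy).
\]
The same bound holds when there is no current point, with $\Xi^x$ empty. After $\lceil\log_2(4/\epsilon)\rceil$ rounds, the distance to $\mu$ is at most $\epsilon/4$. Calibration adds at most $\epsilon/4$, and the restriction to $\mathcal X$ adds at most $\epsilon/2$.

\emph{Cost.} Put $\ell=\ln(\kappa n/\epsilon)$. The algorithm draws at most $C^dT\ell^2$ ordinary clouds and $C\ell$ conditioned ones, and $JH\leq C^d\ell^2$. By Lemma~\ref{lem:cloud}, the clouds drawn with $\nu\leq2\nu_0$ cost at most $C^dT\ell^4$ in expectation. A larger $\nu$ is reached with probability at most $1/|\G|$, so the worst-case bound in that lemma contributes the same order. \qed

\subsection{Upper Bounds in Theorem~\ref{thm:simple}}

Take $\epsilon=1/4$. By~\eqref{eq:tail}, it suffices to sample $p^*$ conditioned on $\Omega$. For $\Q_{\rm lin}$, use rejection sampling with the envelope $e^{u_0-U}\leq1$ on the cells of $\G$. The expected number of trials is at most $2|\G|/\Z\leq(C\kappa n)^d$.

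For $\Q_{\rm rad}$, use the tree of dyadic cubes with $2^d$ children per node, whose depth is at most $H$. Test each visited cube through its circumscribed ball, and visit its children if the test passes. A cell meets at most $C^d$ of these balls at each depth. By Lemma~\ref{lem:count}, a descent at level $j$ makes at most $C^dHe^j\Z$ calls and lists at most $C^de^j\Z$ cells. The list includes every cell of $\G$ on which $\min U\leq u_0+j$.

Run the descent for $j=1,\dots,J$, and abort at the first level $j_0$ that needs more than $\bar n^{d/2}$ calls. If there is none, put $j_0=J+1$. In either case,
\[
e^{-j_0}|\G|\leq C^dH\bar n^{d/2}\Z .
\]
Assign to each cell the first level $j<j_0$ at which it was listed, or $j=j_0$ if there is none. Then $e^{u_0-U}\leq e^{1-j}$ on that cell. The sum of these bounds over $\G$ is at most $C^d(J+H\bar n^{d/2})\Z$. Rejection sampling with this envelope, together with the descents, takes at most $C^d(\kappa n)^{d/2}\ln(\kappa n)$ expected calls. \qed

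\section{Proofs for the Lower Bounds}\label{app:lower}

Throughout, $n$ exceeds a sufficiently large absolute constant.

\subsection{Proof of Lemma~\ref{lem:net}}

Fix a $\frac18$-net of $\B$ with at most $(Cn)^d$ points. Let $\mathcal F$ consist of the subsets of $\B$ of the form $\Pi'+\frac18\ball$, where $\Pi'$ is the convex hull of at most $5^d$ net points. Then $\ln|\mathcal F|\leq C^d\ln n$. Draw $N$ independent uniform points of $\B$. By a union bound, with positive probability they meet every member of $\mathcal F$ whose volume exceeds $\vol(\B)\ln|\mathcal F|/N$. Let $Y$ be such a set of points.

Let $K\subset\B'$ be nonempty, convex and disjoint from $Y+\ball$, and put $K_1=\overline K+\frac12\ball$. By Fubini's theorem,
\[
\int_{K_1}\vol\big(K_1\cap(2z-K_1)\big)\,dz=2^{-d}\vol(K_1)^2 .
\]
So $K_1$ contains a body $z+S$ with $S=-S$ convex and $\vol(S)\geq2^{-d}\vol(K_1)$. In the norm whose unit ball is $S$, a maximal $\frac12$-separated subset of $z+S$ has at most $5^d$ points. Its convex hull $\Pi$ satisfies $z+S\subset\Pi+\frac12S$. Comparing support functions gives $\Pi\supset z+\frac12S$, and so $\vol(\Pi)\geq4^{-d}\vol(K_1)$.

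Round the vertices of $\Pi$ to the net to obtain $\Pi'$. Then
\[
\Pi\subset\Pi'+\tfrac18\ball\subset\overline K+\tfrac34\ball .
\]
The middle set belongs to $\mathcal F$ and misses $Y$. Hence $4^{-d}\vol(K_1)\leq\vol(\B)\ln|\mathcal F|/N$. \qed

\subsection{Masking a Wide Well}

Fix a smooth function $\chi_0$ with $\chi_0=0$ on $[0,n/4]$, $0\leq\chi_0''\leq d$, and $\chi_0''=d$ on $[n/2,\infty)$. Put $\chi(x)=\chi_0(|x|)$. For $r\geq n$ we have $\chi_0'(r)\geq dr/2\geq mr$. Thus $\chi_0(r)-mr^2/2$ is convex and nondecreasing on $[n,\infty)$, and $\chi$ satisfies the three assumptions. Also $\int e^{-\chi}\leq(Cn)^d\omega_d$. The ball $\ball(x_0,n/10)$ avoids the origin and lies where $\chi=0$. We may therefore add to $\chi$ any $C^2$ function that is $d$-smooth and constant outside this ball, and the assumptions still hold.

\begin{lemma}\label{lem:mask}
There is an absolute constant $C_1$ with the following property. Let $5\sqrt{\ln n}\leq\rho\leq n/200$, let $Y\subset\B$ satisfy $1\leq|Y|\leq(\rho/C_1)^d$, and let $v$ be uniform in $\ball(x_0,n/100)$. Suppose that
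\[
\Prob\big(K\cap\ball(v,2\rho)\neq\emptyset\big)\leq p\leq1/4
\]
for every singleton $K$, and for every set $K=\{q<t\}$ disjoint from $Y+\ball$ with $q\in\Q$ and $t\leq\infty$. Then $\cost(\Q)\geq1/(4p)$.
\end{lemma}

\begin{proof}
\emph{Construction.} Define
\[
f_0=\min\Big\{\frac d4\dist(\cdot,Y)^2,\ d\ln n\Big\},\qquad
f_v=\min\Big\{f_0,\ 100d+\frac d4\dist(\cdot,\ball(v,\rho))^2\Big\}.
\]
We smooth these functions by the method of Lasry and Lions~\cite{LL}. For $f\in\{f_0,f_v\}$, let $f^\sharp(x)=\sup_z\{f(z)-\frac d2|x-z|^2\}$. Then $f^\sharp+\frac d2|\cdot|^2$ is a supremum of affine functions. Moreover,
\[
f^\sharp(x)-\frac d2|x|^2=\sup_z\Big\{f(z)-\frac d4|z|^2-\frac d4|z-2x|^2\Big\}
\]
is concave, because the expression in braces is jointly concave. Hence $f^\sharp$ is $d$-smooth. We have $f\leq f^\sharp\leq d\ln n$, and a bound $f\leq a+\frac d4|\cdot-y|^2$ implies $f^\sharp\leq a+\frac d2|\cdot-y|^2$.

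Let $\varphi$ be a smooth probability density supported in $\ball$, and put
\[
U_0=\chi+\varphi*f_0^\sharp,\qquad U_v=\chi+\varphi*f_v^\sharp .
\]
Both functions satisfy the assumptions, and $U_v\leq U_0$. Define the closed set $F_v=\{x\in\ball(v,2\rho):\dist(x,Y)\geq4\}$. The bounds above give
\begin{equation}\label{eq:levels}
U_0\leq2d\ \text{ on }Y+\ball,\qquad U_v\geq\tfrac94d\ \text{ on }F_v,\qquad U_v\leq101d\ \text{ on }\ball(v,\rho).
\end{equation}

We claim that $U_v=U_0$ outside $F_v$. Since $0\leq f_v\leq f_0$, both suprema at $x$ may be restricted to points $z$ with $\frac d2|x-z|^2\leq f_0(z)$. Such points satisfy $|x-z|\leq\sqrt{2\ln n}$ and $|x-z|\leq3\dist(x,Y)$. Also $f_v(z)=f_0(z)$ if $\dist(z,Y)\leq20$ or $|z-v|\geq\rho+2\sqrt{\ln n}$. Hence $f_v^\sharp(x)=f_0^\sharp(x)$ if $\dist(x,Y)\leq5$ or $|x-v|\geq\rho+4\sqrt{\ln n}$. Convolving with $\varphi$ proves the claim.

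\emph{Mass.} Since $U_0\geq\chi+\min\{\frac d4(\dist(\cdot,Y)-1)_+^2,\,d\ln n\}$, we have $\int e^{-U_0}\leq C^d|Y|\omega_d$. By~\eqref{eq:levels}, the integral of $e^{-U_v}$ over $\ball(v,\rho)$ is at least $e^{-101d}\rho^d\omega_d$. For large $C_1$, this is at least $9\int e^{-U_0}$. So the target defined by $U_v$ gives $\ball(v,2\rho)$ probability at least $9/10$.

\emph{Calls.} Given $q$, put $t=\min_{Y+\ball}q$ and $K=\{q<t\}$. This set is disjoint from $Y+\ball$, and for a local query it has at most one point. Suppose that $K$ misses $\ball(v,2\rho)$. If $t<\infty$, then on $F_v$,
\[
U_0+q\geq U_v+q>2d+t\geq\min(U_0+q)\geq\min(U_v+q).
\]
If $t=\infty$, then $q=\infty$ on $F_v$. In both cases neither objective has a minimizer in $F_v$. The objectives agree on the open complement of $F_v$, so the two answers are the same.

Run a sampler of expected cost at most $Q$ on $U_0$, and draw $v$ independently of the run. By a union bound, the run on $U_v$ with the same random seed differs from it with probability at most $Qp$. The output on $U_0$ lies in $\ball(v,2\rho)$ with probability at most $p$. Correctness on $U_v$ therefore requires $(Q+1)p\geq\frac9{10}-\frac14>\frac12$. Since $p\leq1/4$, this gives $Q\geq1/(4p)$.
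\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $k=\lfloor(d+1)/2\rfloor$, $\rho=n^{k/(d+1)}\in[n^{1/3},n^{1/2}]$ and $N=\lfloor(\rho/C_1)^d\rfloor$. Then
\[
\rho^{k-1-d}=(\rho/n)^k=n^{-\gamma_d}.
\]
Choose $Y$ by Lemma~\ref{lem:net}. Sublevel sets of convex functions are convex, so Proposition~\ref{prop:steiner} applies to them. A singleton meets $\ball(v,2\rho)$ with probability at most $(200\rho/n)^d$. Lemma~\ref{lem:mask} thus applies with $p=C^dn^{-\gamma_d}\ln n$. This is at most $1/4$ for $n\geq C_0$, because $\gamma_d\geq d/4$. \qed

\subsection{Lower Bounds in Theorem~\ref{thm:simple}}

For $s\leq n/200$, let $Y$ be an $s$-net of $\B$ with at most $(n/s)^d$ points. A half-space, or a ball of radius greater than $s$, that meets $\B'$ contains a closed ball of radius $s$ centered in $\B$. It therefore meets $Y$.

For $\Q_{\rm rad}$, take $s=\rho=\sqrt{C_1n}$, so that $|Y|\leq(\rho/C_1)^d$. A sublevel set that avoids $Y$ and meets $\B'$ is a ball of radius at most $\rho$. Lemma~\ref{lem:mask} applies with $p=(300\rho/n)^d$.

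For $\Q_{\rm lin}$, take $s=n/200$ and $\rho=5\sqrt{\ln n}$, which exceeds $200C_1$ when $C_0$ is large. A sublevel set that avoids $Y$ misses $\B'$. Only singletons remain, and the lemma applies with $p=(200\rho/n)^d$. \qed

\section{Proofs for Nonconvex Perturbations}\label{app:threshold}

\subsection{Proof of Theorem~\ref{thm:threshold}, Part 1}

Tile space by cubes of a small side $\delta$, and let $z$ range over the centers of those that meet $\Omega$. Draw independent standard Gumbel variables $g_z$. Define
\[
q(x)=\min\Big\{\sum_z\theta_z\Big(\frac L2|z-x|^2-g_z\Big):\ \theta\geq0,\ \sum_z\theta_z=1,\ \sum_z\theta_zz=x\Big\},
\]
with $\min\emptyset=\infty$. The function $q+\frac L2|\cdot|^2$ is the convex envelope of the values $\frac L2|z|^2-g_z$, so $q\in\Q_L$. For a minimizing $\theta$, smoothness gives
\[
U(x)+q(x)\geq\sum_z\theta_z\big(U(z)-g_z\big).
\]
Also $q(z)\leq-g_z$. Almost surely, the unique minimizer of $U+q$ is therefore the center that minimizes $U(z)-g_z$. By the Gumbel-max identity, it equals $z$ with probability proportional to $e^{-U(z)}$. Output a uniform point of its cube. Since $|\nabla U(x)|\leq L|x|$, the discretization error tends to zero with $\delta$, uniformly in $U$. The omitted mass is bounded by~\eqref{eq:tail}. \qed

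\subsection{Proof of Theorem~\ref{thm:threshold}, Part 2}

Decreasing $R$ shrinks the class, so we may take $n$ to be a large absolute constant. Put $L_1=(1-\eta/2)d$ and $\sigma=c_1\eta^2$, where $c_1$ is a small absolute constant. By hypothesis, $\sigma d$ is as large as we wish. Below, $o(1)$ refers to $\sigma d\to\infty$.

\emph{The wells.} Fix a smooth nondecreasing function $w$ on $[0,\infty)$ with $|w''|\leq1$, $w'(r)=r$ on $[0,1]$, and $w=0$ on $[3,\infty)$. Fix a smooth function $\psi$ with $0\leq\psi(r)\leq r^2/2$, equal to $r^2/2$ on $[0,3]$ and to $0$ on $[4,\infty)$. Define
\[
W(x)=L_1n\,w(|x|/\sqrt n),\qquad \widetilde W(x)=W(x)+\sigma L_1\psi(|x|).
\]
Both functions are nonpositive and vanish outside the ball of radius $r_0=3\sqrt n$. Both are $d$-smooth, since $L_1(1+C\sigma)\leq d$. For $|x|\leq\sqrt n$ we have $W(x)=\frac{L_1}2|x|^2-D$, where $D=-W(0)\geq L_1n/2$.

For $q\in\Q_\lambda$, the best values offered by wells centered at $y$ are
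\[
a(y)=\min_{|x-y|\leq r_0}\{W(x-y)+q(x)\},\qquad
\tilde a(y)=\min_{|x-y|\leq r_0}\{\widetilde W(x-y)+q(x)\}.
\]
Let $v$ be uniform in $\B^-=\ball(x_0,n/20-4\sigma)$.

\begin{lemma}\label{lem:compare}
If $\widetilde G=\{y\in\B:\tilde a(y)<t\}$ has volume at most $\beta\vol(\B)$, where $\beta\leq1$, then $\Prob(a(v)<t)\leq2e^{\sigma d/100}\sqrt\beta$.
\end{lemma}

\begin{proof}
Let $x(y)$ minimize $q+\frac{L_1}2|\cdot-y|^2$. This function is $(L_1-\lambda)$-strongly convex, so $x(\cdot)$ is Lipschitz with constant $L_1/(L_1-\lambda)\leq2/\eta$. Hence $b(y)=x(y)-y$ is $(3/\eta)$-Lipschitz. The maps $\Phi_\pm(y)=y\pm\sigma b(y)$ are injective and Lipschitz. Almost everywhere their Jacobian determinants are positive, with product
\[
\det\big(I-\sigma^2(\nabla b)^2\big)\geq(1-9\sigma^2/\eta^2)^d=(1-9c_1\sigma)^d .
\]

Let $G=\{y\in\B^-:a(y)<t\}\setminus\widetilde G$. For $y\in G$, a point $x$ attaining $a(y)$ has $|x-y|<4$, because $W$ and $\widetilde W$ agree farther out. It is thus a local minimizer of $q+\frac{L_1}2|\cdot-y|^2$, and so $x=x(y)$. In particular, $\Phi_\pm(y)\in\B$. Moreover,
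\[
\widetilde W(x-\Phi_+(y))\leq(1+\sigma)(1-\sigma)^2\,\frac{L_1}2|x-y|^2-D\leq W(x-y),
\]
so $\Phi_+(y)\in\widetilde G$. The change of variables formula and the Cauchy--Schwarz inequality give
\[
\beta\vol(\B)^2\geq\vol(\Phi_+G)\vol(\Phi_-G)\geq(1-9c_1\sigma)^d\vol(G)^2 .
\]
Therefore $\Prob(a(v)<t)\leq(1-80\sigma/n)^{-d}\big(\beta+(1-9c_1\sigma)^{-d/2}\sqrt\beta\big)$. This proves the lemma for small $c_1$ and large $n$.
\end{proof}

\emph{The instances.} Let $N=\lceil e^{\sigma d/4}\rceil$. Draw $y_1,\dots,y_N$ uniformly in $\B$, independently of each other and of $v$. The closed balls of radius $r_0$ around these $N+1$ points are disjoint except with probability $(N+1)^2(C/\sqrt n)^d=o(1)$. When they are disjoint, the functions
\[
U_0=\chi+\sum_{i=1}^N\widetilde W(\cdot-y_i),\qquad U_v=U_0+(1-1/D)\,W(\cdot-v)
\]
satisfy the assumptions. The factor $1-1/D$ serves to break ties.

Put $Z_1=e^D(2\pi/L_1)^{d/2}$. A centered Gaussian with covariance $I/L_1$ has norm greater than $3$ with probability at most $e^{-d/2}$. Since $(1-1/D)W\leq W+1$, the ball $\ball(v,r_0)$ contributes at least $Z_1/4$ to $\int e^{-U_v}$. Each ball $\ball(y_i,\sqrt n)$ contributes at most $Z_1\big((1+\sigma)^{-d/2}+e^{-d/2}\big)$. On the rest of space $U_v\geq\chi+L_1n/2-D$, so the rest contributes at most $e^{D-dn/4}(Cn)^d\omega_d\leq e^{-d}Z_1$. By the choice of $N$, the target defined by $U_v$ gives $\ball(v,r_0)$ probability $1-o(1)$.

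\emph{The run on $U_0$.} Put $Q_0=\lceil e^{\sigma d/50}\rceil$ and $\beta=e^{-\sigma d/8}$, and fix the sampler's random seed. For each call $q$, let $t=\min(U_0+q)$, and let $\widetilde G$ be the corresponding set in Lemma~\ref{lem:compare}. By the definition of $t$, this set contains no $y_i$. We claim that, with probability $1-o(1)$, it has volume at most $\beta\vol(\B)$ for each of the first $Q_0$ calls. The proof is a sample compression argument~\cite{LW}.

Put $F_0=\chi$ and $F_i=\chi+\widetilde W(\cdot-y_i)$. If a call returns $x$, let $i$ be the index with $|x-y_i|\leq r_0$, or $0$ if there is none. Then $F_i\geq U_0$, with equality near $x$. So $x$ minimizes $F_i+q$, and every minimizer of $F_i+q$ also minimizes $U_0+q$. The oracle for $F_i$ thus gives the same answer. It follows that the first $l$ calls and answers, and hence the $l$th set $\widetilde G$, are determined by a sequence of $l$ indices and the centers with those indices.

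For a fixed sequence of indices, the set computed in this way is independent of the other centers. The probability that it has volume greater than $\beta\vol(\B)$ and contains none of them is at most $e^{-\beta(N-Q_0)}$. A union bound over sequences gives
\[
Q_0(N+1)^{Q_0}e^{-\beta(N-Q_0)}=o(1),
\]
which proves the claim.

\emph{The run on $U_v$.} Suppose that $a(v)\geq t$ for a given call. At every point where $U_v\neq U_0$ and $q$ is finite,
\[
U_0+q\geq U_v+q>W(\cdot-v)+q\geq t .
\]
The two objectives then have the same minimizers. The answers agree unless the returned point lies in $\ball(v,r_0)$. Since $v$ is independent of the run on $U_0$, the claim and Lemma~\ref{lem:compare} show that the two runs differ within $Q_0$ calls with probability at most
\[
o(1)+Q_0\big(2e^{\sigma d/100-\sigma d/16}+(C/\sqrt n)^d\big)=o(1).
\]
If the sampler's expected cost is at most $Q_0/10$, it stops within $Q_0$ calls on $U_0$ with probability at least $9/10$. Its output on $U_0$ lies in $\ball(v,r_0)$ with probability $o(1)$. So its output on $U_v$ lies there with probability at most $1/10+o(1)$, whereas correctness requires at least $3/4-o(1)$. Hence $\cost(\Q_\lambda)\geq Q_0/10\geq e^{c\eta^2d}$. \qed

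\end{document}
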